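# Sharp Thresholds for Adaptive Variance Reduction with Predictable Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shestakov, Parfenov and Beznosikov combine general variance-reduced estimators with the step size $\gamma_t\propto(\sum_{i<t}\|g^i\|^2)^{-\alpha}$ and state a parameter-free $O(T^{-1/2})$ guarantee for all $\alpha<1/3$. We prove that, for estimators started from the exact gradient, this guarantee holds if and only if $\alpha\le 1/8$. Above the threshold it fails on a quadratic for each of their nine estimators, with TopK or RandK where compression is used. We then determine the worst-case iteration complexity for every $\alpha\in(0,1)$ and every lag in the sum. For fixed estimator constants and small accuracy $\varepsilon$, our bounds match up to constants, except for a logarithm at countably many $\alpha$. At their value $\alpha=0.33$, the stated rule needs about $\varepsilon^{-3.63}$ iterations instead of $\varepsilon^{-2}$. Finally, accumulating squared steps instead of squared estimates extends the guarantee to every $\alpha<1/4$. No deterministic rule that chooses $\gamma_t$ from earlier estimates, without knowing the smoothness constant, achieves it for $\alpha>1/4$.

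## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is $L$-smooth and possibly non-convex. Variance reduction methods approach it through the iteration
$$x^{t+1}=x^t-\gamma_t g^t, \tag{1}$$
where the error of the estimate $g^t\approx\nabla f(x^t)$ shrinks as the iterates slow down. The best constant step size depends on $L$, which is rarely known.

Shestakov, Parfenov and Beznosikov (2025), referred to below as SPB, propose one remedy for finite-sum, distributed and coordinate methods. They take $\gamma_t$ proportional to $(\sum_{i<t}\|g^i\|^2)^{-\alpha}$. This step is *predictable*: it is fixed before $g^t$ is drawn. Their Theorem 3 states the rate $O(T^{-1/2})$ for all $\alpha\in(0,1/3)$, with a constant determined by $L$, the initial gap and the estimator.

A small calculation shows that this needs a restriction. Take $f(x)=x^2/2$, exact gradients, $\alpha=0.33$, $\gamma_0=\gamma_1$ and $x^0=10^{-8}$. The iterates have approximate magnitudes
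$$10^{-8},\qquad 1.9\cdot10^{-3},\qquad 3.6\cdot10^{2},\qquad 2.2\cdot 10^{4}.$$
Starting closer to the minimizer throws the method farther away. The step size reacts one iteration late, and the effects of this lag compound.

In this paper we find exactly when the compounding occurs, what it costs, and how far a different predictable rule can go.

## 2 Related work

### Unified analyses

Gorbunov et al. (2020) and Li and Richtárik (2020) describe unbiased estimators by a pair of recursions. Driggs et al. (2022) treat several biased estimators. The assumption of SPB, which we adopt, concerns only the mean squared error and covers both kinds.

### Adaptive step sizes

Accumulating squared gradients goes back to McMahan and Streeter (2010) and Duchi et al. (2011). Ward et al. (2020) show that AdaGrad-Norm converges without knowledge of $L$. For variance-reduced finite sums, Kavis et al. (2022) obtain the optimal rate up to a logarithm of the horizon. Jiang et al. (2024) remove this logarithm by using exponents $\alpha<1/3$. These three works include the current estimate in the sum. Li and Orabona (2019) leave it out, and their non-convex rate requires the initial step to be small relative to $1/L$.

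SPB leave the current estimate out in their algorithm, theorem and corollaries, and place no condition on the initial step. Their proof changes the upper summation index from $t-1$ to $t$ when it bounds $\sum_t\gamma_t^2\|g^t\|^2$. We analyze both readings, as well as longer lags.

### Lower bounds and tools

The closest earlier lower bound is due to Yang et al. (2023). They show that untuned steps proportional to $t^{-1/2}$ cost a factor exponential in $L$. We borrow their idea of letting an unstable phase throw the iterate into a flat region. Theorem 4 also uses the one-dimensional resisting oracle of Chewi et al. (2023).

The constant $\tau^\tau/(\tau+1)^{\tau+1}$ below is the classical oscillation threshold for linear delay difference equations (Erbe and Zhang, 1989; Ladas et al., 1989). We show that it governs the nonlinear stochastic iteration (1), uniformly over functions and estimators. Our stopping argument is in the spirit of Lenglart (1977).

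## 3 Our Contribution

All results assume an exact initial gradient.

- **The threshold $1/8$.** The guarantee of SPB holds for their stated rule exactly when $\alpha\le1/8$. With lag $\tau\ge1$ the threshold is $\tau^\tau/(2(\tau+1)^{\tau+1})$. If the current estimate is included, the guarantee holds for all $\alpha<1/2$, so the earlier restriction $\alpha<1/3$ is unnecessary.
- **The complexity above the threshold.** For fixed $L$, gap and estimator constants, the worst-case complexity is $\varepsilon^{-2-2\theta/(1-\alpha)}$ with an explicit $\theta$, up to a logarithm at countably many $\alpha$. The lower bound applies to the best iterate. A fixed offset in the sum moves the loss from $\varepsilon$ to $L$.
- **The threshold $1/4$.** A new predictable rule satisfies the guarantee for every $\alpha<1/4$. No deterministic predictable rule that does not know $L$ satisfies it for $\alpha>1/4$. We leave the endpoint $\alpha=1/4$ open.

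## 4 Main Part

**Notation.** Norms are Euclidean. We write $e^t=g^t-\nabla f(x^t)$ and $h^t=x^{t+1}-x^t$. The point $x^0$ is deterministic and $f(x^0)-\inf f\le\Delta$. We put $T_\varepsilon=\min\{t:\|\nabla f(x^t)\|\le\varepsilon\}$.

**Definition 1.** The function $f$ is $L$-smooth, with $L>0$, if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

### Unified Assumption

**Assumption 1 (SPB).** The sequences $x^t,g^t,\gamma_t$ and an auxiliary sequence $\sigma_t$ are adapted to a filtration $(\mathcal G_t)$. For some $A,B,C\ge0$ and $\rho_1,\rho_2\in(0,1]$,
$$
\begin{aligned}
\mathbb E[\|e^{t+1}\|^2\mid\mathcal G_t]&\le(1-\rho_1)\|e^t\|^2+A\sigma_t^2+BL^2\|h^t\|^2,\\
\mathbb E[\sigma_{t+1}^2\mid\mathcal G_t]&\le(1-\rho_2)\sigma_t^2+CL^2\|h^t\|^2 .
\end{aligned}
$$

**Assumption 2 (exact start).** We have $g^0=\nabla f(x^0)\ne0$ and $\sigma_0=0$.

The estimator enters the bounds through
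$$\kappa=\max\Big\{1,\sqrt{\tfrac{B\rho_2+AC}{\rho_1\rho_2}}\Big\}.$$
Exact gradients satisfy Assumption 1 with any choice of the constants.

Under Assumption 2, the guarantee stated by SPB is
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|\le c\,\sqrt{\frac\kappa T}\Big(\Delta^{\frac1{2(1-\alpha)}}+L^{\frac1{2\alpha}}\Big). \tag{G}$$
We say that a rule *satisfies* (G) with exponent $\alpha$ if one constant $c$ works for all $T,L,\Delta$, all admissible functions, and all estimators obeying Assumptions 1 and 2.

### Step Sizes

Fix an exponent $\alpha\in(0,1)$, an integer lag $\tau\ge0$ and an offset $b\ge0$. We study
$$\gamma_t=\frac1{\kappa^{1-\alpha}S_{t-\tau}^{\alpha}},\qquad S_t=b+\sum_{i=0}^t\|g^i\|^2,\qquad S_t=S_0\ \text{ for }t<0. \tag{2}$$
The rule of SPB is the case $\tau=1$, $b=0$. Their formula leaves $\gamma_0$ undefined, and (2) sets $\gamma_0=\gamma_1$.

On $f(x)=x^2/2$, a large step gives $|x^{t+1}|\approx|x^t|\,|x^{t-\tau}|^{-2\alpha}$. Taking logarithms leads to the sequence
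$$u_t=1\quad(t\le0),\qquad u_{t+1}=u_t-2\alpha\,u_{t-\tau}\quad(t\ge0). \tag{3}$$

**Definition 2 (overshoot exponent).** The pair $(\alpha,\tau)$ is *subcritical* if $\lambda^\tau(1-\lambda)=2\alpha$ for some $\lambda\in(0,1)$. Equivalently,
$$\alpha<\tfrac12\quad(\tau=0),\qquad\qquad\alpha\le\frac{\tau^\tau}{2(\tau+1)^{\tau+1}}\quad(\tau\ge1).$$
In this case put $\theta=0$.

Otherwise the pair is *supercritical*, and (3) has a first non-positive term $u_{k+1}$ (Lemma 4). Put $m=k+\tau+1$ and $\theta=-u_m$. A supercritical pair is *resonant* if $u_{k+1}=0$.

Every supercritical pair other than $(1/2,0)$ has $\theta>0$. Only countably many pairs are resonant, since each $u_t$ is a nonzero polynomial in $\alpha$.

### Convergence Guarantees

Our first result says that no function and no estimator overshoots by a larger power than (3) predicts.

**Theorem 1.** Let $f$ be $L$-smooth and let Assumptions 1 and 2 hold. Put $r=\max\{1,\kappa L^{1/\alpha}/S_0\}$. Let $\Gamma=r^\theta$, or $\Gamma=r^\theta(1+\log r)$ in the resonant case. Then rule (2) gives
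$$\Big(\mathbb E\Big[\Big(\sum_{t=0}^\infty\|\nabla f(x^t)\|^2\Big)^{1-\alpha}\Big]\Big)^{\frac1{1-\alpha}}\le c_{\alpha,\tau}\Big(b+\kappa\Delta^{\frac1{1-\alpha}}+\kappa L^{\frac1\alpha}\Gamma^{\frac1{1-\alpha}}\Big).$$
In particular, if $b=0$ and $(\alpha,\tau)$ is subcritical, the rule satisfies (G).

For one fixed function and starting point, the rate therefore remains $T^{-1/2}$ in probability. The next theorem shows that the factor $\Gamma$ changes the worst-case rate.

**Theorem 2.** Fix $\alpha\in(0,1)$, $\tau\ge0$ and $\kappa\ge1$. There are $c_1,c_2>0$, depending only on these, with the following property. Suppose that $\varepsilon>0$ and $b+\varepsilon^2\le c_1\min\{L^{1/\alpha},L\Delta\}$, and put
$$\mathcal T=\frac1{\varepsilon^2}\bigg[\Delta^{\frac1{1-\alpha}}+L^{\frac1\alpha}\Big(\frac{L^{1/\alpha}}{b+\varepsilon^2}\Big)^{\frac\theta{1-\alpha}}\bigg].$$

1. Under the hypotheses of Theorem 1, rule (2) has $T_\varepsilon\le c_2\mathcal T$ with probability at least $2/3$. In the resonant case this bound is multiplied by $\log^{1/(1-\alpha)}\big(L^{1/\alpha}/(b+\varepsilon^2)\big)$.
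2. There is an $L$-smooth $f:\mathbb R\to\mathbb R$ with gap at most $\Delta$ on which rule (2), run with exact gradients, has $T_\varepsilon\ge c_1\mathcal T$.

**Corollary 1.** The rule of SPB satisfies (G) if and only if $\alpha\le1/8$. In that range, its powers of $\Delta$ and $L$ are both attained.

**Remark (the exact start is needed).** SPB allow an initial error and replace $\Delta$ by a quantity $V_0$ that includes $\gamma_0\|e^0\|^2/(2\rho_1)$. For $\tau=1$, $b=0$, that version fails for every $\alpha<1/2$. Take $f=x^2/2$, $x^0=1$, $g^0=\eta\to0$, and exact gradients afterwards. Then $x^1\to1$ and $|x^2|\asymp\eta^{-2\alpha}$, whereas $V_0^{1/(2(1-\alpha))}\asymp\eta^{-\alpha/(1-\alpha)}$.

### Other Predictable Rules

The size of the next estimate is controlled by the distance already travelled, and that distance is known without delay. This suggests the rule
$$\gamma_t=\frac1{\kappa R_t^{\mu}},\qquad R_t=\Big(\frac{\|g^0\|^2}\kappa\Big)^{1-2\alpha}+\kappa\sum_{i=0}^{t-1}\|x^{i+1}-x^i\|^2,\qquad\mu=\frac\alpha{1-2\alpha}. \tag{4}$$
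Different step sizes driven by the movement of the iterates were used for constrained convex and monotone problems by Bach and Levy (2019) and Ene et al. (2021).

**Theorem 3.** Rule (4) satisfies (G) for every $\alpha\in(0,1/4)$.

Call a rule *deterministic and predictable* if $\gamma_t\ge0$ is a function of $t$, $x^0$, the constants $A,B,C,\rho_1,\rho_2$, and $g^0,\dots,g^{\max\{t-1,0\}}$. Such a rule may increase its step or pause. It is not given $L$.

**Theorem 4.** For every deterministic predictable rule there is $c>0$ such that the following holds for all sufficiently large $L$. There are an $L$-smooth $f:\mathbb R\to\mathbb R$ with gap at most $2/L$, and an estimator satisfying Assumptions 1 and 2 with $A=B=C=\rho_1=1$ and $\rho_2=1/2$, for which
$$|f'(x^t)|=1\qquad\text{for all }t\le cL^4 .$$
Hence no such rule satisfies (G) with $\alpha>1/4$.

## 5 Family of Methods

The failure above the threshold also occurs for each concrete method of SPB. Give every component or client the function $f_i(x)=f(x)=\frac L2x_1^2$, and initialize all stored gradients exactly.

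**Definition 3.** An estimator is *responsive* if, on this problem, for every $m$ there is an event of positive probability on which
$$g^t=\sum_{i\le t}c_{t,i}\nabla f(x^i),\qquad c_{t,t}\ne0,\qquad t\le m.$$
The probability and the scalars $c_{t,i}$ must not depend on $L$, $x^0$ or the step sizes.

**Lemma 1.** The following estimators are responsive for all batch sizes, probabilities and compression levels.

- *Finite sum problem:* L-SVRG, SAGA, PAGE and ZeroSARAH.
- *Distributed optimization:* EF21 with TopK, and DIANA and DASHA with RandK.
- *Coordinate methods:* SEGA and JAGUAR.

**Theorem 5.** Let $\theta>0$, and run rule (2) with a responsive estimator on $\frac L2x_1^2$. Suppose that $\|g^0\|=\eta L^{1/(2\alpha)}$ and $b\le\|g^0\|^2$. There is $c>0$, depending only on $\alpha$, $\tau$ and the estimator, such that for $0<\eta\le c$,
$$\mathbb E\|\nabla f(x^m)\|\ge c\,L^{\frac1{2\alpha}}\eta^{-\theta}.$$

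**Corollary 2.** For $\tau=1$, $\alpha>1/8$ and any fixed offset, (G) fails for each estimator in Lemma 1. This remains true if the constant in (G) may depend on the estimator and the offset.

## 6 Numerical Values

For $\tau=1$ and $b=0$, recursion (3) gives the following values. Stars mark resonant exponents.

| $\alpha$ | $\le1/8$ | $1/6^*$ | $1/5$ | $1/4^*$ | $0.33$ | $1/2^*$ |
|---|---|---|---|---|---|---|
| $\theta$ | $0$ | $1/27$ | $3/25$ | $1/4$ | $0.5444$ | $1$ |
| power of $1/\varepsilon$ in $\mathcal T$ | $2$ | $94/45$ | $2.3$ | $8/3$ | $3.625\ldots$ | $6$ |

For $\alpha>1/8$, define $\omega\in(0,\pi/2)$ by $\tan\omega=\sqrt{8\alpha-1}$. Then
$$u_t=(2\alpha)^{(t+1)/2}\,\frac{\sin((t+2)\omega)}{\sin\omega},\qquad m=\lceil\pi/\omega\rceil-1.$$
Thus $\theta\asymp2^{-\pi/\sqrt{8\alpha-1}}$ as $\alpha\downarrow1/8$. The loss sets in more slowly than any power of $\alpha-1/8$, so the threshold would be hard to locate by experiment.

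## Appendix A. Convergence Guarantees

In this appendix, $\lesssim$ hides constants that depend only on $\alpha$ and $\tau$. Sums run over $t\ge0$ unless indicated otherwise. Put $K=\kappa L$, and call step $t$ *unstable* if $K\gamma_t\ge1/3$.

Under (2) and (4), the steps are bounded by the deterministic number $\gamma_0$. By induction, $x^t$, $g^t$ and $\sigma_t$ have finite second moments.

### A.1 Reduction to unstable steps

**Lemma 2.** Let $\chi_0\ge\chi_1\ge\cdots$ be adapted and $\{0,1\}$-valued. Then
$$\mathbb E\sum_t\chi_t\|e^{t+1}\|^2\le K^2\,\mathbb E\sum_t\chi_t\|h^t\|^2. \tag{5}$$
If step $t$ is unstable whenever $\chi_t=1$, then also
$$\mathbb E\sum_t\chi_t\|g^{t+1}\|^2\le36K^2\,\mathbb E\sum_t\chi_t\|h^t\|^2. \tag{6}$$

*Proof.* Let
$$P_t=\frac{1-\rho_1}{\rho_1}\|e^t\|^2+\frac A{\rho_1\rho_2}\sigma_t^2,$$
so that $P_t\ge0$ and $P_0=0$. Add the two inequalities of Assumption 1 with weights $1/\rho_1$ and $A/(\rho_1\rho_2)$. This gives
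$$\mathbb E[\|e^{t+1}\|^2+P_{t+1}\mid\mathcal G_t]\le P_t+K^2\|h^t\|^2 .$$
Multiply by $\chi_t$, use $\chi_tP_{t+1}\ge\chi_{t+1}P_{t+1}$, take expectations and telescope. This proves (5).

For (6), write
$$g^{t+1}=g^t-e^t+\big(\nabla f(x^{t+1})-\nabla f(x^t)\big)+e^{t+1},$$
and use the seminorm $(\mathbb E\sum_t\chi_t\|v^t\|^2)^{1/2}$ on sequences $(v^t)$. Let $H$ be the seminorm of $(h^t)$.

The first term has seminorm at most $3KH$, because the steps are unstable. The third has seminorm at most $LH\le KH$. The fourth has seminorm at most $KH$ by (5). So does the second, since $e^0=0$ and $\chi_t\le\chi_{t-1}$. The total is $6KH$. ∎

**Lemma 3 (descent lemma).** Put
$$Q=\mathbb E\sum_t\gamma_t\|g^t\|^2,\qquad M=\mathbb E\sum_t\|h^t\|^2,\qquad U=\mathbb E\sum_{t\text{ unstable}}\|h^t\|^2.$$
Then $\max\{Q,KM\}\le2\Delta+3KU$ and $\mathbb E\sum_t\|e^t\|^2\le K^2M$.

*Proof.* Let $Q_T$ and $M_T$ be the corresponding sums over $t<T$. By (5), $\mathbb E\sum_{t<T}\|e^t\|^2\le K^2M_T$. Smoothness gives
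$$f(x^{t+1})\le f(x^t)-\gamma_t\|g^t\|^2-\langle e^t,h^t\rangle+\tfrac L2\|h^t\|^2 .$$
Summing and applying Cauchy–Schwarz yields $Q_T\le\Delta+\frac32KM_T$.

A step that is not unstable has $K\|h^t\|^2\le\frac13\gamma_t\|g^t\|^2$. Hence $KM_T\le\frac13Q_T+KU$. Together, these inequalities give $Q_T\le2\Delta+3KU$ and $KM_T\le\frac23\Delta+2KU$. Let $T\to\infty$. ∎

### A.2 The overshoot

Write $\beta=2\alpha$.

**Lemma 4.** In the supercritical case, (3) has a non-positive term, and $u_0>u_1>\dots>u_m$.

*Proof.* If $\tau=0$, then $u_1=1-\beta\le0$.

Let $\tau\ge1$, and suppose that all terms are positive. The sequence then decreases, so $\lambda=\limsup u_{t+1}/u_t$ lies in $[0,1]$. For any $\lambda'>\lambda$ and all large $t$,
$$u_{t+1}/u_t=1-\beta u_{t-\tau}/u_t\le1-\beta(\lambda')^{-\tau}.$$
Hence $\beta\le(\lambda')^\tau(1-\lambda)$. Letting $\lambda'\downarrow\lambda$ gives $\beta\le\tau^\tau/(\tau+1)^{\tau+1}$, a contradiction.

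Finally, $u_t-u_{t+1}=\beta u_{t-\tau}>0$ for $0\le t\le k+\tau=m-1$. ∎

We normalize rule (2) by putting
$$S_*=\kappa(3L)^{1/\alpha},\qquad a_t=\|g^t\|^2/S_*,\qquad s_t=S_t/S_*,\qquad\delta=s_0.$$
Then $K\gamma_t=\frac13s_{t-\tau}^{-\alpha}$, so step $t$ is unstable exactly when $s_{t-\tau}\le1$. Consequently
$$K^2U=\frac{S_*}9W,\qquad W=\mathbb E\sum_t s_{t-\tau}^{-\beta}\,a_t\,\mathbf 1\{s_{t-\tau}\le1\}. \tag{7}$$
If $\delta>1$, then $W=0$.

**Lemma 5.** If $\delta\le1$, then $W\lesssim\delta^{-\theta}$, with an extra factor $1+\log(1/\delta)$ in the resonant case.

*Proof.* An estimator can store error and release it much later, or with small probability. We therefore index the argument by the level of the accumulator instead of by time.

**Step 1: a deterministic inequality.** For $0\le j\le\tau$, define
$$N_j(y)=\mathbb E\sum_ta_t\mathbf 1\{s_{t-j}\le y\},\qquad N(z)=N_\tau(\min\{z,1\}).$$
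We have $N_0(y)\le y$, and $N(z)=0$ for $z<\delta$. The identity
$$s^{-\beta}=\int_0^\infty\beta z^{-\beta-1}\mathbf 1\{s\le z\}\,dz$$
gives
$$W=\int_0^\infty\beta z^{-\beta-1}N(z)\,dz. \tag{8}$$

Fix $y\le1$ and $j<\tau$, and let $\chi_t=\mathbf 1\{s_{t-j}\le y\}$. This sequence is adapted and non-increasing. Moreover, $\chi_t=1$ implies $s_{t-\tau}\le1$. By (6) and $\delta^{-\beta}\ge1$,
$$N_{j+1}(y)=\chi_0a_0+\mathbb E\sum_t\chi_ta_{t+1}\le(1+4)\,\mathbb E\sum_t\chi_ts_{t-\tau}^{-\beta}a_t .$$
For every $z$, the quantity $\mathbb E\sum_t\chi_ta_t\mathbf 1\{s_{t-\tau}\le z\}$ is at most both $N_j(y)$ and $N(z)$. The integral identity therefore gives $N_{j+1}(y)\le\Psi(N_j(y))$, where
$$\Psi(w)=5\int_0^\infty\beta z^{-\beta-1}\min\{w,N(z)\}\,dz .$$
Since $\Psi$ is non-decreasing, its $\tau$-fold composition satisfies
$$N(y)\le\Psi^{\circ\tau}(y)\qquad\text{for all }y>0. \tag{9}$$

We use two bounds on $\Psi$. Since $N$ vanishes below $\delta$,
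$$\Psi(w)\le5\delta^{-\beta}w. \tag{10}$$
If $N(z)\le Dz^q$ for all $z$, with $q>\beta$, then splitting the integral at $(w/D)^{1/q}$ gives
$$\Psi(w)\le\frac{5q}{q-\beta}\,D^{\beta/q}\,w^{1-\beta/q}. \tag{11}$$

**Step 2: the subcritical case.** Choose $\lambda\in(0,1)$ with $\lambda^\tau(1-\lambda)=\beta$. Put $q=\lambda^\tau$, so that $\beta/q=1-\lambda$.

Let $D=\sup_{z>0}N(z)z^{-q}$. This number is positive because $a_0>0$. It is finite because $N$ vanishes below $\delta$ and is bounded by (9) and (10).

By (11), $\Psi(w)/D\le(5/\lambda)(w/D)^\lambda$. Iterating this inequality and using (9) gives
$$N(y)\le(5/\lambda)^\tau D^{1-q}y^q .$$
Thus $D\le(5/\lambda)^\tau D^{1-q}$, that is, $D\le(5/\lambda)^{\tau/q}$. Since $N(z)\le D\min\{z,1\}^q$, formula (8) gives $W\le D/\lambda\lesssim1$.

**Step 3: the supercritical case.** If $\tau=0$, then $N(z)\le\min\{z,1\}$, and so $W\le1+\beta\int_\delta^1z^{-\beta}dz$. This proves the claim, because $\theta=\beta-1$.

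Let $\tau\ge1$. Put
$$y_j=\delta^{u_j},\qquad\lambda_j=\frac{u_{j+1-\tau}}{u_{j-\tau}}\quad(0\le j<k+\tau),\qquad q_j=\frac{u_j}{u_{j-\tau}}\quad(0\le j\le k).$$
The exponents $\lambda_j$ and $q_j$ are positive, and $q_j=\lambda_j\cdots\lambda_{j+\tau-1}$. Recursion (3) gives $y_{j+\tau+1}=y_{j+\tau}y_j^{-\beta}$. We prove, for all $w,z>0$ and all $j$ in the stated ranges,
$$(\mathrm a_j)\quad\Psi(w)\lesssim y_{j+1}(w/y_j)^{\lambda_j},\qquad\qquad(\mathrm b_j)\quad N(z)\lesssim y_{j+\tau}(z/y_j)^{q_j}.$$

- For $j<\tau$, we have $\lambda_j=1$ and $y_{j+1}/y_j=\delta^{-\beta}$. So $(\mathrm a_j)$ is (10).
- Composing $(\mathrm a_j),\dots,(\mathrm a_{j+\tau-1})$ in (9) gives $(\mathrm b_j)$.
- For $j<k$, we have $1-\beta/q_j=u_{j+1}/u_j=\lambda_{j+\tau}>0$. Applying (11) to $(\mathrm b_j)$ gives $\Psi(w)\lesssim y_{j+\tau}y_j^{-\beta}(w/y_{j+\tau})^{\lambda_{j+\tau}}$, which is $(\mathrm a_{j+\tau})$.

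This finite induction proves $(\mathrm b_0),\dots,(\mathrm b_k)$. Now split (8) at $y_k\in[\delta,1]$.

If $k=0$, the part below $y_k$ is zero. If $k\ge1$, recursion (3) gives $y_{k-1+\tau}(y_k/y_{k-1})^{q_{k-1}}=y_{k+\tau}$. Hence $(\mathrm b_{k-1})$ reads
$$N(z)\lesssim y_{k+\tau}(z/y_k)^{q_{k-1}}.$$
Since $q_{k-1}>\beta$, the part below $y_k$ is $\lesssim y_{k+\tau}y_k^{-\beta}=y_m=\delta^{-\theta}$.

Above $y_k$ we use $(\mathrm b_k)$, where $q_k-\beta=u_{k+1}/u_{k-\tau}\le0$. If $q_k<\beta$, this part is also $\lesssim y_m$. If $q_k=\beta$, the pair is resonant and $N(z)\lesssim y_m\min\{z,1\}^\beta$. This part is then $\lesssim y_m(1+\log(1/\delta))$. ∎

### A.3 Proof of Theorem 1

Put $G=\Delta+L^{(1-\alpha)/\alpha}\Gamma$. Since $1/\delta\le3^{1/\alpha}r$, Lemma 5 and (7) give $KU\lesssim G$. Lemma 3 and the inequality $L\le G^{\alpha/(1-\alpha)}$ then give
$$Q\lesssim G,\qquad\mathbb E\sum_t\|e^t\|^2\lesssim\kappa LG\le\kappa G^{\frac1{1-\alpha}}.$$

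Let $Z=\sum_{t<T}\|g^t\|^2$. For $t<T$ we have $\gamma_t\ge\kappa^{\alpha-1}(b+Z)^{-\alpha}$. Treating the cases $Z\le b$ and $Z>b$ separately, we obtain
$$Z^{1-\alpha}\le b^{1-\alpha}+2\kappa^{1-\alpha}\sum_{t<T}\gamma_t\|g^t\|^2 .$$
Now use $\|\nabla f(x^t)\|^2\le2\|g^t\|^2+2\|e^t\|^2$, subadditivity of $z\mapsto z^{1-\alpha}$, and Jensen's inequality for the error term. Letting $T\to\infty$,
$$\mathbb E\Big(\sum_t\|\nabla f(x^t)\|^2\Big)^{1-\alpha}\lesssim b^{1-\alpha}+\kappa^{1-\alpha}G .$$
This is the stated bound.

In the subcritical case, $\Gamma=1$ and $1-\alpha>1/2$. For $b=0$, (G) follows from Jensen's inequality and
$$\frac1T\sum_{t<T}\|\nabla f(x^t)\|\le T^{-1/2}\Big(\sum_t\|\nabla f(x^t)\|^2\Big)^{1/2}.\qquad∎$$

### A.4 Proof of Theorem 3

Increasing $L$ preserves the assumptions and does not change the method. Replace $L$ by $\max\{L,\Delta^{\alpha/(1-\alpha)}\}$. Since $1/\alpha=2+1/\mu$, we then have $\Delta\le L^{1+1/\mu}$. It suffices to prove
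$$\mathbb E\Big(\sum_t\|\nabla f(x^t)\|^2\Big)^{1/2}\lesssim(\kappa L^{1/\alpha})^{1/2}.$$

Step $t$ is unstable exactly when $R_t\le R_*:=(3L)^{1/\mu}$. From $\|g^0\|^2\le2L\Delta$ we get $\kappa\|h^0\|^2=R_0\lesssim L^{1/\mu}$.

For $y\le R_*$, the sequence $\chi_t=\mathbf 1\{R_{t+1}\le y\}$ meets all the conditions of Lemma 2. It also satisfies $\kappa\sum_t\chi_t\|h^t\|^2\le y$. Hence (6) gives
$$\mathbb E\sum_{t\ge1}\|g^t\|^2\mathbf 1\{R_t\le y\}\le36\kappa L^2y .$$
We have $\kappa\|h^t\|^2=\kappa^{-1}R_t^{-2\mu}\|g^t\|^2$, and $2\mu<1$ because $\alpha<1/4$. Therefore
$$\kappa U\le R_0+36L^2\int_0^\infty2\mu z^{-2\mu-1}\min\{z,R_*\}\,dz=R_0+\frac{4R_*}{1-2\mu}\lesssim L^{1/\mu}.$$

Lemma 3 now yields
$$Q\lesssim L^{1+1/\mu},\qquad\mathbb ER_\infty=R_0+\kappa M\lesssim L^{1/\mu},\qquad\mathbb E\sum_t\|e^t\|^2\lesssim\kappa L^{1/\alpha}.$$
Finally, $\sum_t\|g^t\|^2\le\kappa R_\infty^\mu\sum_t\gamma_t\|g^t\|^2$. By the Cauchy–Schwarz and Jensen inequalities,
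$$\mathbb E\Big(\sum_t\|g^t\|^2\Big)^{1/2}\le\big(\kappa(\mathbb ER_\infty)^\mu Q\big)^{1/2}\lesssim(\kappa L^{1/\alpha})^{1/2}.$$
Adding the error term completes the proof. ∎

## Appendix B. Lower Bounds

Implicit constants may now also depend on $\kappa$ and on the estimator.

For rule (2), it suffices to treat $L=1$. Indeed, given a $1$-smooth $\tilde f$, put
$$f(x)=L^{\frac1\alpha-1}\tilde f\big(L^{1-\frac1{2\alpha}}x\big),\quad b=L^{\frac1\alpha}\tilde b,\quad\varepsilon=L^{\frac1{2\alpha}}\tilde\varepsilon,\quad\Delta=L^{\frac1\alpha-1}\tilde\Delta .$$
Then $f$ is $L$-smooth. The two runs correspond through $x^t=L^{\frac1{2\alpha}-1}\tilde x^t$, $g^t=L^{\frac1{2\alpha}}\tilde g^t$ and $\gamma_t=\tilde\gamma_t/L$. The statements of Theorem 2, part 2, and Theorem 5 are invariant under this change.

### B.1 Proofs of Theorem 5 and Corollary 2

Let $L=1$, and work on the event of Definition 3. Only the first coordinate moves, and we denote it by $x^t$. We claim that for every supercritical pair, uniformly in $b\le\eta^2$,
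$$|x^t|\asymp\eta^{u_t}\qquad(0\le t\le m)\quad\text{as }\eta\to0. \tag{12}$$

This holds for $t=0$. Suppose it holds up to some $t<m$. The exponents decrease strictly by Lemma 4, so the last term dominates in each $g^i$ and each $S_i$ with $i\le t$. Thus $\|g^t\|\asymp\eta^{u_t}$ and $S_{t-\tau}\asymp\eta^{2u_{t-\tau}}$.

Since $u_{t-\tau}>0$, we have $\gamma_t\asymp\eta^{-2\alpha u_{t-\tau}}\to\infty$. Hence $|x^{t+1}|\asymp\gamma_t\|g^t\|\asymp\eta^{u_{t+1}}$, which proves (12).

The event has a fixed positive probability and $u_m=-\theta$, so Theorem 5 follows.

For Corollary 2, fix $\|g^0\|^2=\max\{b,1\}$ and $T=m+1$, and let $L\to\infty$. Then $\eta\to0$ and $\Delta\to0$. The left side of (G) exceeds the right side by a factor of order at least $\eta^{-\theta}$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**Part 1.** If $T_\varepsilon>0$, then $S_0\ge b+\varepsilon^2$. Also, $\varepsilon^2T_\varepsilon\le\sum_t\|\nabla f(x^t)\|^2$. Apply Theorem 1 and Markov's inequality. The term $b$ is absorbed because $b\le c_1L^{1/\alpha}$.

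**Part 2.** Let $L=1$ and $\eta=2\sqrt{b+\varepsilon^2}$, which is small when $c_1$ is small. First run the method with exact gradients on $x^2/2$ from $x^0=\eta$. There is an index $n\ge1$ such that
$$|x^{t+1}|\ge4|x^t|\quad(t<n),\qquad X:=|x^n|\gtrsim\eta^{-\theta}. \tag{13}$$

In the supercritical case, take $n=m$ and use (12).

In the subcritical case, let $n$ be the first index with $\gamma_n<5$. We have $n\ge1$ for small $\eta$. The index is finite, because the iterates grow by a factor of at least $4$ until then. Finally, $1\lesssim S_{n-\tau}\le b+\frac{16}{15}X^2\le3X^2$. This proves (13).

By decreasing $c_1$, we may assume that $X\ge64\varepsilon$ and $\eta^2\le\Delta$. Define $\ell$ by $2\varepsilon\ell=X^2/32+\Delta/2$. Let $f$ be the even function with $f(0)=0$ and
$$f'(x)=\begin{cases}\max\big\{\min\{x,\ X/2-x\},\ -2\varepsilon\big\},&0\le x\le X+\ell,\\[2pt] \min\{0,\ x-X-\ell-2\varepsilon\},&x>X+\ell.\end{cases}$$

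This function is $1$-smooth. On $[0,\infty)$ it increases to $f(X/2)=X^2/16$. It then decreases by at most
$$\varepsilon X+2\varepsilon\ell+2\varepsilon^2\le X^2/16+\Delta/2 .$$
Hence $\inf f\ge-\Delta/2$. Since $f(x^0)=\eta^2/2\le\Delta/2$, the gap is at most $\Delta$.

The function equals $x^2/2$ on $[-X/4,X/4]$. By (13), the iterates $x^0,\dots,x^n$ are therefore unchanged. From time $n$ on, the method moves away from the origin along a slope of magnitude $2\varepsilon$.

Let $T$ be the first index with $|x^T|>X+\ell$. Then $|g^t|\ge2\varepsilon$ for all $t<T$, so $T_\varepsilon\ge T$, and we may assume that $T$ is finite. For $t<T$ we have $S_{t-\tau}\ge4\varepsilon^2(t+1)/(\tau+1)$. Consequently
$$\Delta+X^2\lesssim\varepsilon\ell\le2\varepsilon^2\sum_{t<T}\gamma_t\lesssim(\varepsilon^2T)^{1-\alpha}.$$
Since $X^2\gtrsim(b+\varepsilon^2)^{-\theta}$, this gives $T_\varepsilon\gtrsim\mathcal T$.

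**Corollary 1.** For $\alpha\le1/8$, use Theorem 1 and part 2 with $\theta=0$. Conversely, for exact gradients and $L=\Delta=1$, (G) implies $T_\varepsilon=O(\varepsilon^{-2})$. When $\alpha>1/8$ we have $\theta>0$, and this contradicts part 2. ∎

### B.3 Proof of Theorem 4

Let $x^0=0$, and feed the rule the constant signal $g^t=1$. The resulting steps do not depend on $L$. Let $\gamma'$ be the first positive step, or $\gamma'=0$ if there is none. Set $f(0)=0$ and
$$f'(x)=\max\big\{0,\ 1-L\,\mathrm{dist}(x,\{0,-\gamma'\})\big\}\qquad(x\le0).$$
Then $f\ge-2/L$ on $(-\infty,0]$, and $f'(0)=f'(-\gamma')=1$.

Suppose first that the rule takes at most one positive step. Put $f'=1$ on $(0,\infty)$ and use exact gradients. The iterates never leave $\{0,-\gamma'\}$, which proves the claim in this case.

Otherwise, let $t_1<t_2$ be the times of the first two positive steps, and let $\gamma'$ and $\gamma''$ be their sizes. Define the estimator by $\sigma_0=0$, $\sigma_t\ge0$ and
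$$\sigma_{t+1}^2=\tfrac12\sigma_t^2+L^2|h^t|^2,\qquad g^t=f'(x^t)-\sigma_t\mathbf 1\{t=t_2\}.$$
Since $|e^{t+1}|^2\le\sigma_{t+1}^2\le\sigma_t^2+L^2|h^t|^2$, it satisfies Assumptions 1 and 2 with the stated constants.

Before time $t_2$, the rule sees only the constant signal. At time $t_2$ it has therefore already chosen the step $\gamma''$. It then receives $g^{t_2}=1-c'L$, where $c'=\gamma'2^{-(t_2-t_1-1)/2}$. The next iterate is
$$X:=x^{t_2+1}=-\gamma'+\gamma''(c'L-1)\asymp L\qquad(L\to\infty).$$

Feed the rule $g^t=-1$ for all $t>t_2$. This determines iterates $x^t\ge X$. Put
$$H=LX^2/4-X,\qquad T=\lfloor LH\rfloor\asymp L^4,\qquad\mathcal X=\{x^t:t_2<t\le T\}.$$
For large $L$ we have $LX>4$ and $X\in\mathcal X$. Complete the definition of $f$ by
$$f'(x)=\begin{cases}\min\{1+Lx,\ -1+L(X-x)\},&0\le x\le X,\\[2pt]-1+L\,\mathrm{dist}(x,\mathcal X),&x\ge X.\end{cases}$$
Then $f'$ is $L$-Lipschitz and equals $-1$ on $\mathcal X$. Up to time $T$, the run on $f$ is thus the run just described, and $|f'(x^t)|=1$ for all $t\le T$.

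It remains to check the gap. On $[0,X]$ we have $f'(x)\ge-1+L\min\{x,X-x\}$, so $f(X)\ge H>0$. On this interval $f$ first increases and then decreases, so it is non-negative there. On $[X,\infty)$, each point of $\mathcal X$ contributes at most $1/L$ to the integral of the negative part of $f'$. Hence $f\ge H-T/L\ge0$ there. The gap is therefore at most $2/L$.

Finally, (G) at this horizon would give $1\lesssim L^{1/(2\alpha)-2}$ for all large $L$. This forces $\alpha\le1/4$. ∎

## Appendix C. Family of Estimators

*Proof of Lemma 1.* We use the estimators as written in Section 5 of SPB. On the test problem, every gradient and every stored vector is supported on the first coordinate. TopK acts on such vectors as the identity.

During the first $m$ iterations, the random batches, coins, coordinates and RandK masks have finitely many outcomes. Their distribution does not depend on the iterates. Fix an outcome of positive probability in which every sampled coordinate set and every mask contains the first coordinate.

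On this outcome, RandK multiplies by a fixed positive number. Each estimator is then a fixed linear combination of $\nabla f(x^0),\dots,\nabla f(x^t)$. For $t\ge1$, the coefficient of $\nabla f(x^t)$ is:

- $1$ for L-SVRG, SAGA, PAGE, ZeroSARAH, EF21 and JAGUAR;
- the inverse probability of sampling a coordinate for SEGA;
- a positive multiple of the RandK scaling factor for DIANA and DASHA.

For $t=0$, the coefficient is $1$ by Assumption 2. ∎
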